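# On Approximation of Max-Vertex-Cover from Iterated Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Max-Vertex-Cover (MVC) problem asks for $k$ of the $n$ vertices of an edge-weighted graph that cover the largest total weight. Linear programming (LP) gives the ratio $3/4$, while the classical greedy and randomized rules read at most the weighted degrees. We ask how much of the graph must be read to reach $3/4$. An algorithm has *depth* $t$ if it sees only the colors of the vertices after $t$ rounds of color refinement, so that depth one means the weighted degrees alone.

We give a randomized algorithm of depth $t\ge1$ with ratio $\frac34-\frac{1}{4(9^t-1)}$. Conversely, for every rational $\sigma=k/n<1/2$, no algorithm of depth $t$ has a ratio above $\frac34-(1-2\sigma)2^{-17t}$, whatever its running time. Thus, for fixed $\sigma<1/2$, the depth needed for the ratio $3/4-\epsilon$ is $\Theta(\log(1/\epsilon))$. The best ratio obtainable for all $k$ from the degrees alone lies between $23/32$ and $35/48$. We also show that degree-scaled projected gradient ascent on the nonconcave objective, started at zero, reaches $3/4-\epsilon$ in $O(\log(1/\epsilon))$ steps.

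**Key words.** Max-vertex-cover, approximation algorithm, color refinement, projected gradient method.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and non-negative edge weights $w_{ij}$. For $S\subset V$, let $w(S)$ be the total weight of the edges with an endpoint in $S$. Given $k$, the Max-Vertex-Cover (MVC) problem is to find a set attaining
$$w^*:=\max_{|S|=k}w(S).$$
An algorithm has ratio $r$ if, on every instance, it returns $k$ vertices of expected value at least $r\cdot w^*$. We write $\sigma=k/n$, and $d_i=\sum_j w_{ij}$ for the weighted degree of vertex $i$.

Han, Ye, Zhang and Zhang [7] compared four types of algorithms for MVC. Random selection has the ratio $2\sigma-\sigma^2$. Taking the $k$ vertices of largest degree has ratio at least $\sigma$. The LP-based algorithm of Ageev and Sviridenko [1] has the ratio $3/4$, and semidefinite programming (SDP) improves on it [6, 7]. The SDP ratio has since been raised to about $0.929$ (Raghavendra and Tan [14], Manurangsi [13]). This agrees numerically with the Unique Games hardness bound of Austrin and Stanković [2].

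These algorithms differ in how much of the graph they read. The first reads nothing, the second reads one number per vertex, and the others read every edge. In this paper we study the range in between. An algorithm of depth one knows the degree of each vertex. An algorithm of depth two also knows how much weight joins each vertex to the vertices of each degree, and so on. Section 2 gives the definition.

For rational $0<\sigma<1$, let $r_t(\sigma)$ be the supremum of the ratios of randomized depth-$t$ algorithms on instances with $k=\sigma n$. It is easy to show that $r_t(\sigma)=2\sigma-\sigma^2$ if $t=0$ or $\sigma\ge1/2$. Our main result is that, in all other cases,
$$\frac34-\frac1{4(9^t-1)}\ \le\ r_t(\sigma)\ \le\ \frac34-\frac{1-2\sigma}{2^{17t}}. \tag{1}$$
For instance, the guaranteed ratios at depths one, two and three are $0.7187$, $0.7468$ and $0.7496$. For $\sigma<1/2$, no finite depth attains $3/4$.

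The exponential rate does not come from solving the LP quickly, since a solution of the LP to accuracy $\epsilon$ may require depth $\Omega(1/\epsilon)$ (Lemma 3). We work with the true, nonconcave objective. As long as its value stays below $\frac34w^*$, a certain measure of the correlation between the iterates and an optimal solution grows geometrically.

The analysis has two further consequences. For unweighted graphs it gives a deterministic $3/4$-approximation with $O((m+n)\log n)$ arithmetic operations. It also gives a distributed $(3/4-\epsilon)$-approximation for weighted MAX-2-SAT in $O(\log(1/\epsilon))$ rounds with real-valued messages. The best earlier bound known to us is $O(1/\epsilon)$ rounds, with short messages, due to Kawarabayashi and Schwartzman [10].

Algorithms of depth one are analogous to the oblivious algorithms of Feige and Jozeph [5] for MAX-DICUT. Gradient methods have been applied to the concave relaxation of coverage problems (Karimi et al. [9]) and to general monotone submodular objectives, where they give the ratio $1/2$ (Hassani et al. [8]). In both cases the iteration bounds are polynomial in $1/\epsilon$. For general monotone submodular functions given by an oracle, Li, Liu and Vondrák [12] proved that polynomially many rounds in $1/\epsilon$ are necessary to come within $\epsilon$ of $1-1/e$. Our analysis uses the standard combination of a projection inequality and a potential function (see Bansal and Gupta [3]). The idea of hiding a small vertex cover among vertices with identical views is that of Kuhn, Moscibroda and Wattenhofer [11], although our construction is different.

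We do not improve the SDP ratio for unrestricted algorithms. The upper bound in (1) needs no complexity assumption, but it applies only to algorithms of bounded depth. We do not determine the base of the exponential.

## 2 Fractional solutions and depth

Let $P_k=\{x\in[0,1]^n:\sum_i x_i=k\}$ and
$$F(x)=\sum_{i<j}w_{ij}(x_i+x_j-x_ix_j).$$
We first recall the rounding procedure of [1] and its randomized form, due to Srinivasan [15].

**Lemma 1** *Let $x\in P_k$. Without access to $G$, one can draw a $k$-set $S$ with $\mathrm E[w(S)]\ge F(x)$ in $O(n)$ operations. With access to $G$, one can find a $k$-set $S$ with $w(S)\ge F(x)$ in $O((m+n)\log n)$ operations.*

**Proof.** If $x$ is not integral, it has two fractional coordinates $i$ and $j$. The line through $x$ in direction $e_i-e_j$ meets the cube in a segment, on which $F$ is convex. Move to a random endpoint of the segment, with mean $x$, or move to the better endpoint. Either move makes one more coordinate integral and does not decrease the expected value of $F$.

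In the deterministic case, work in phases, pairing up the fractional coordinates in each phase. A phase costs $O(m+n)$ operations, and there are $O(\log n)$ phases. ∎

*Color refinement* gives all vertices the same color $\chi_0$. The color $\chi_{t+1}(i)$ consists of $\chi_t(i)$ together with the function
$$\chi\ \longmapsto\sum_{j:\ \chi_t(j)=\chi}w_{ij}.$$
Thus $\chi_1(i)$ is the weighted degree. An algorithm has **depth $t$** if its input is only $k$ and the list $\chi_t(1),\dots,\chi_t(n)$. It may use unlimited time and randomness.

Suppose that a vector is computed from constant vectors by $t$ successive multiplications by the matrix $(w_{ij})$, together with coordinatewise operations and symmetric functions of all coordinates. By induction, it can be computed at depth $t$. On unweighted graphs, the same holds for the output of a message-passing neural network with $t$ layers and constant initial features (Xu et al. [16]).

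All our negative results on ratios use the next lemma.

**Lemma 2** *Let $V$ be partitioned into parts $V_c$, on each of which $\chi_t$ is constant. Relabel $G$ by a uniformly random permutation that preserves every part, and run an algorithm of depth $t$. Condition on its output $S$, and let $y_c=|V_c\setminus S|/|V_c|$. Then an edge between $V_c$ and $V_{c'}$ is uncovered with probability $y_cy_{c'}$ if $c\ne c'$, and with probability at least $y_c^2-1/|V_c|$ if $c=c'$.*

**Proof.** The relabeling does not change the list of colors, so $S$ is independent of the permutation. The first claim follows. For $c=c'$, the probability is $y_c^2-y_c(1-y_c)/(|V_c|-1)$. ∎

The LP relaxation of [1] maximizes $\sum_{i<j}w_{ij}\min\{1,x_i+x_j\}$ over $P_k$. Its optimum can be approached only slowly as the depth increases.

**Lemma 3** *Let $G$ be the unweighted path on the vertices $1,\dots,2t+3$, and let $k=t+1$. If $x\in P_k$ is constant on the color classes of $\chi_t$, then its LP value is at most $1-\frac1{6(t+1)}$ times the LP optimum.*

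**Proof.** The optimum is $2k$. Let $2k-\gamma$ be the value of $x$. Deleting an odd vertex $v$ leaves a graph with a perfect matching of $k$ edges. These edges contribute at most $k-x_v$, so $\gamma\ge x_v$.

The adjacent vertices $t+1$ and $t+2$ have the same color. Taking $v$ to be the odd one, we also get $\gamma\ge1-2x_v$. Hence $\gamma\ge1/3$. ∎

## 3 Two projection algorithms

Let $P\subset[0,1]^n$ be a closed convex set that contains a $0$–$1$ point, and let $w^*$ be the maximum of $F$ over the $0$–$1$ points of $P$. For MVC we take $P=P_k$. Let $\Pi(p)$ be a minimizer of $\sum_i d_i(x_i-p_i)^2$ over $x\in P$. Let $e$ be the vector of all ones, and define
$$(Tz)_i=\frac1{d_i}\sum_j w_{ij}(z_i-z_j),$$
with $(Tz)_i=0$ if $d_i=0$.

For MVC we may assume that all degrees are positive. Indeed, if at most $k$ vertices have positive degree, we select them all. Otherwise we discard the vertices of degree zero. Then
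$$\Pi(p)_i=\min\Big\{1,\ \max\Big\{0,\ p_i-\frac{\lambda}{d_i}\Big\}\Big\},$$
where $\lambda$ is chosen so that the coordinates sum to $k$. This projection takes $O(n)$ operations (Brucker [4]).

### 3.1 Gradient Algorithm

1. **Iterating:** Let $x^0=0$. For $j=1,\dots,t$, let
$$x^j=\Pi(e+Tx^{j-1}).$$
2. **Solution:** Output $x^t$. ∎

Note that $(e+Tx)_i=x_i+\frac1{d_i}\frac{\partial F}{\partial x_i}(x)$. This is therefore projected gradient ascent on $F$, with unit steps in the metric given by the degrees.

### 3.2 Accelerated Algorithm

1. **Iterating:** Let $h^0=0$. For $j=1,\dots,t$, let
$$x^j=\Pi\big(\tfrac32e+6Th^{j-1}\big),\qquad h^j=x^j-3h^{j-1}.$$
2. **Solution:** Output $x^j$, where $j\in\{1,\dots,t\}$ is drawn with probability $8\cdot9^{t-j}/(9^t-1)$. ∎

For MVC, we round the output by the randomized procedure of Lemma 1. Both algorithms then have depth $t$ and use $O(t(m+n))$ operations. For $t=1$, the Accelerated Algorithm simply selects vertex $i$ with probability $\frac32-\lambda/d_i$, truncated to $[0,1]$.

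## 4 Analysis of the projection algorithms

For a vector $u$ and an edge $(i,j)$ with $i<j$, write $u_+=u_i+u_j$ and $u_-=u_i-u_j$. For a quantity $\varphi$ defined on the edges, write $[\varphi]=\sum_{i<j}w_{ij}\varphi_{ij}$. In this notation,
$$4F(x)=[\,4x_+-x_+^2+x_-^2\,]. \tag{2}$$

**Lemma 4** *Let $x=\Pi(be+Tz)$, where $b\in R$ and $z\in R^n$. Then, for every $o\in P$,*
$$[\,(2b-x_+)(o_+-x_+)+(2z_--x_-)(o_--x_-)\,]\le0. \tag{3}$$

**Proof.** Let $v=o-x$. Since $P$ is convex, the optimality of $x$ gives
$$\sum_i d_i\big(b-x_i+(Tz)_i\big)v_i\le0.$$
Now
$$\sum_i d_i(b-x_i)v_i=\tfrac12[\,(2b-x_+)v_+-x_-v_-\,],\qquad \sum_i d_i(Tz)_iv_i=[\,z_-v_-\,].$$
Adding these and multiplying by two gives (3). ∎

If $o$ is an optimal $0$–$1$ point, then $o_-^2=1$ on the edges with exactly one selected endpoint, and $o_-=0$ on the others. Hence
$$[\,o_-^2\,]\le w^*. \tag{4}$$

**Theorem 1** *For every $t\ge1$, the output $x$ of the Accelerated Algorithm satisfies*
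$$\mathrm E\,F(x)\ge\Big(\frac34-\frac1{4(9^t-1)}\Big)w^*.$$
*In particular, MVC has an algorithm of depth $t$ with this ratio for all $k$.*

**Proof.** Let $o$ be an optimal $0$–$1$ point. Fix $j$, and write $x=x^j$ and $h=h^{j-1}$. Add the left side of (3), with $b=3/2$ and $z=6h$, to the right side of (2). This gives
$$4F(x)\ge[\,3o_++x_+(1-o_+)\,]+[\,x_-^2+(12h_--x_-)(o_--x_-)\,].$$
For $o_+=0,1,2$, the term in the first bracket equals $x_+$, $3$ and $6-x_+$, respectively. Since $0\le x_+\le2$, that bracket is at least $3w^*$. Therefore
$$3w^*-4F(x)\le[\,x_-o_--2x_-^2-12h_-o_-+12h_-x_-\,].$$
Define $\Phi(u)=[\,u_-o_--2u_-^2\,]$. On expanding, we see that the right side above is exactly $\Phi(x-3h)-9\Phi(h)$. Thus
$$3w^*-4F(x^j)\le\Phi(h^j)-9\Phi(h^{j-1}).$$
Multiply by $9^{t-j}$ and sum over $j$. Since $\Phi(0)=0$ and $\Phi(u)\le[\,o_-^2\,]/8$ for every $u$, inequality (4) yields
$$\sum_{j=1}^t9^{t-j}\big(3w^*-4F(x^j)\big)\le\Phi(h^t)\le\frac{w^*}8.$$
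Dividing by $\sum_j9^{t-j}=(9^t-1)/8$ proves the inequality. The statement on MVC follows from Lemma 1. ∎

The Gradient Algorithm has a weaker bound, but the bound holds for its last iterate.

**Theorem 2** *For every $t\ge1$, the Gradient Algorithm satisfies*
$$F(x^t)\ge\Big(\frac34-\frac1{8(2^t-1)}\Big)w^*.$$

**Proof.** Write $x=x^j$ and $u=x^{j-1}$. Add twice the left side of (3), with $b=1$ and $z=u$, to the right side of (2). Since
$$4x_+-x_+^2+2(2-x_+)(o_+-x_+)=4o_+-o_+^2+(x_+-o_+)^2,$$
we obtain, for every $o\in P$,
$$4F(x)\ge[\,4o_+-o_+^2\,]+[\,x_-^2+2(2u_--x_-)(o_--x_-)\,]. \tag{5}$$

If $j\ge2$, we may take $o=u$. The second bracket then equals $[\,u_-^2+3(x_--u_-)^2\,]$, and (2) shows that $F(x^j)\ge F(x^{j-1})$.

Next, let $o$ be an optimal $0$–$1$ point, and define $\Psi(v)=[\,v_-(o_--v_-)\,]$. The first bracket of (5) is at least $3w^*$. The second equals
$$4\Psi(u)-2\Psi(x)+[\,(x_--2u_-)^2\,].$$
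Hence $3w^*-4F(x^j)\le2\Psi(x^j)-4\Psi(x^{j-1})$ for all $j\ge1$. We have $\Psi(0)=0$, and $\Psi\le w^*/4$ by (4). Using the monotonicity of $F(x^j)$, we conclude that
$$(2^t-1)\big(3w^*-4F(x^t)\big)\le\sum_{j=1}^t2^{t-j}\big(3w^*-4F(x^j)\big)\le2\Psi(x^t)\le\frac{w^*}2.\qquad∎$$

Table 1 lists the two guarantees, rounded down.

| $t$ | Gradient Algorithm | Accelerated Algorithm |
|---|---|---|
| 1 | 0.62500 | 0.71875 |
| 2 | 0.70833 | 0.74687 |
| 3 | 0.73214 | 0.74965 |
| 4 | 0.74166 | 0.74996 |

Table 1: Guaranteed ratios at depth $t$, valid for all $k$

**Corollary 1** *Unweighted MVC has a deterministic $3/4$-approximation algorithm that uses $O((m+n)\log n)$ arithmetic operations.*

**Proof.** Run the Accelerated Algorithm with the least $t$ such that $9^t-1>m$, and round its best iterate deterministically. Since $w^*\le m$, we get $4w(S)>3w^*-1$. Both sides are integers, so $4w(S)\ge3w^*$. ∎

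**Corollary 2** *Consider a weighted MAX-2-SAT instance in which each variable is a processor that knows its own clauses. In one round, processors that share a clause may exchange real numbers. Then $t-1$ rounds and private random choices suffice for the expected ratio $\frac34-\frac1{8(2^t-1)}$.*

**Proof.** Take the literals as vertices and the clauses as edges. A unit clause becomes an edge to a new dummy vertex. Let $P$ be defined by $x_\ell+x_{\neg\ell}=1$ for each variable and $x_v=0$ for each dummy vertex $v$. Then $w^*$ is the optimal value of the instance.

The projection $\Pi$ splits over the variables. So in the Gradient Algorithm, $x^1$ needs no communication and each later iterate needs one round. Setting the variables independently according to $x^t$ satisfies an expected weight of at least $F(x^t)$. Now apply Theorem 2. ∎

## 5 Two simple upper bounds

We first identify cases in which random selection cannot be improved.

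**Theorem 3** *If $t=0$ or $\sigma\ge1/2$, then $r_t(\sigma)=2\sigma-\sigma^2$.*

**Proof.** A uniformly random $k$-set misses each edge with probability at most $(1-\sigma)^2$. For the converse, take a star if $t=0$, and a perfect matching if $\sigma\ge1/2$. In both cases all vertices have the same color, and $k$ vertices can cover all edges. By Lemma 2, the expected fraction left uncovered is at least $(1-\sigma)^2-1/n$. Let $n\to\infty$. ∎

The next theorem shows that the ratio $23/32$ of Theorem 1 is within $1/96$ of the best possible at depth one.

**Theorem 4** *No algorithm of depth one has a ratio above $35/48$ on all instances of MVC.*

**Proof.** Let $N$ be a large integer. Take a vertex $v$ and disjoint sets
$$I_0,\ O_1,\ I_1,\ O_2,\ I_2,\ O_3,\ I_3\quad\text{of sizes}\quad 3N,\ 3N,\ 6N,\ 3N,\ 3N,\ 4N,\ 2N.$$
Spread the following total weights evenly over complete bipartite graphs:

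- $3N$ between $O_1$ and $I_0$, and $3N$ between $v$ and $I_3$;
- $2N$ between $O_j$ and $I_j$, for $j=1,2,3$;
- $4N$ between $O_j$ and $I_l$, for $1\le l<j\le3$.

Let $k=10N+1$. The set $O_1\cup O_2\cup O_3\cup\{v\}$ covers all edges, so $w^*=24N$.

The degree is constant on $V_0=I_0$ and on each $V_j=O_j\cup I_j$, with values $1$, $\frac53$, $2$ and $\frac52$, respectively. Apply Lemma 2 to these parts and $\{v\}$, and put $Y=y_1+y_2+y_3$. Exactly $14N$ vertices are not selected, so
$$3y_0+9y_1+6y_2+6y_3\ge14-1/N.$$
The expected uncovered weight is at least $N(3y_0y_1+2Y^2)-1$. Since $y_0y_1\ge y_0+y_1-1$ and $2Y^2\ge6Y-\frac92$, it is at least
$$N\Big(3y_0+9y_1+6y_2+6y_3-\frac{15}2\Big)-1\ \ge\ \frac{13}2N-2.$$
For some relabeling, the ratio is therefore at most $\frac{35}{48}+\frac1{12N}$. ∎

## 6 Hard instances for every depth

We now prove the upper bound in (1). We construct a bipartite graph in which one side has slightly fewer than half of the vertices, and we let $k$ be the size of that side. At depth $t$, every color will occur on both sides. Moreover, the matrix of edge counts between our vertex classes will be positive definite, so that an algorithm gains little by treating the classes unequally.

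We need two norms. Let $A$ be a symmetric positive definite matrix with positive entries, and let $\|\cdot\|$ be the spectral norm. For a matrix $Y$ and a diagonal matrix $D$, define
$$\|Y\|_A=\max\Big\{\max_{c,c'}\frac{|Y(c,c')|}{A(c,c')},\ \|A^{-1/2}YA^{-1/2}\|\Big\},\qquad |D|_A=\|A^{-1/2}DA^{1/2}\|.$$
Clearly $\|A\|_A=1$ and $\|Y^T\|_A=\|Y\|_A$. The diagonal entries of $D$ are the eigenvalues of $A^{-1/2}DA^{1/2}$, so their absolute values are at most $|D|_A$. It follows that
$$\|DY\|_A\le|D|_A\,\|Y\|_A. \tag{6}$$
For Kronecker products, the definitions give
$$\|Y\otimes Y'\|_{A\otimes A'}\le\|Y\|_A\|Y'\|_{A'},\qquad |D\otimes D'|_{A\otimes A'}=|D|_A|D'|_{A'}. \tag{7}$$
Finally, suppose that $A'$ is symmetric and $\|A'-A\|_A\le\frac12$. Then $A'$ lies between $\frac12A$ and $\frac32A$, both entrywise and in the semidefinite order. In particular, $\|A'^{-1/2}A^{1/2}\|\le\sqrt2$ and $\|A^{-1/2}A'^{1/2}\|\le\sqrt2$. Hence
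$$\|Y\|_{A'}\le2\|Y\|_A,\qquad |D|_{A'}\le2|D|_A. \tag{8}$$

**Lemma 5** *For every $t\ge0$ there are rational matrices $A$, $K$ and $D=\mathrm{diag}(s)$, indexed by the strings $c\in\{-1,1\}^t$, with the following properties.*

1. *$A$ is symmetric with positive entries, $Ae=e$ and $A\succeq4^{-t}I$. Also $K^T=-K$ and $Ke=s$.*
2. *$\|K\|_A\le\frac12$ and $|D|_A\le\frac12$.*
3. *Let $l<t$, and let $C$ be the set of strings with a given prefix of length $l$. Then $A(c,C):=\sum_{c'\in C}A(c,c')$ depends on $c$ only through its first $l+1$ bits, and $K(c,C)=s(c)A(c,C)$.*
4. *If $t\ge1$, the average of $s(c)c_1$ over all $c$ is $8\cdot160^{-t}$.*

**Proof.** For $t=0$, take $A=(1)$ and $K=D=(0)$. For the induction step, we append a bit $a\in\{1,-1\}$ to each string. We use the following matrices, indexed by this bit:
$$J=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad U=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
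The matrix $J$ has eigenvalues $1$ and $\frac12$, and $Z$ exchanges its two eigenvectors. One checks that $\|U\|_J=\|ZU\|_J=2$ and $|Z|_J=\sqrt2$.

Given $A$, $K$ and $D$ for $t$, put
$$B=\tfrac18(K-DA),\qquad X=A+\tfrac18DB,$$
and define
$$\begin{aligned}
A'&=A\otimes J+B\otimes ZU+(B\otimes ZU)^T,\\
K'&=\tfrac1{20}\Big(\tfrac18K\otimes U+X\otimes ZU-(X\otimes ZU)^T\Big),\\
D'&=\tfrac1{20}\Big(\tfrac18D\otimes I+I\otimes Z\Big).
\end{aligned}$$
Then $A'$ is symmetric, $K'$ is skew-symmetric, and $s'(c,a)=\frac1{20}\big(\frac18s(c)+a\big)$. The last formula gives property 4: the average is $1/20$ after the first step, and each later step divides it by $160$.

By (6), $\|B\|_A\le\frac18$ and $\|X\|_A\le\frac{129}{128}$. By (7),
$$\|A'-A\otimes J\|_{A\otimes J}\le\tfrac12,$$
$$\|K'\|_{A\otimes J}\le\tfrac1{20}\big(\tfrac18+\tfrac{129}{32}\big)\le\tfrac14,\qquad |D'|_{A\otimes J}\le\tfrac1{20}\big(\tfrac1{16}+\sqrt2\big)\le\tfrac14.$$
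Thus $A'$ has positive entries, and $A'\succeq\frac12A\otimes J\succeq4^{-t-1}I$. Property 2 follows from (8).

Now sum over the last bit of the column index. This gives
$$\sum_{a'}A'\big((c,a),(c',a')\big)=(A+aB)(c,c'), \tag{9}$$
$$\sum_{a'}K'\big((c,a),(c',a')\big)=\tfrac1{20}\big(\tfrac18K+aX\big)(c,c'). \tag{10}$$
Since $a^2=1$, we have
$$\big(\tfrac18D+aI\big)(A+aB)=\tfrac18DA+B+a\big(A+\tfrac18DB\big)=\tfrac18K+aX.$$
So (10) is $s'(c,a)$ times (9). Summing further over $c'$ proves the second statement of property 3 for all prefix lengths $l\le t$.

The first statement of property 3 is trivial for $l=t$. For $l<t$, the induction hypothesis gives $B(c,C)=0$. By (9), the required sum is then $A(c,C)$, which depends only on the first $l+1$ bits of $c$.

Finally, $Be=\frac18(s-s)=0$. Hence (9) gives $A'e=e$, and then (10) gives $K'e=s'$. This completes property 1. ∎

**Theorem 5** *Let $t\ge1$, and let $\sigma\in(0,\frac12)$ be rational. No algorithm of depth $t$ has a ratio above*
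$$\frac34-(1-2\sigma)\,2^{-17t},$$
*even on unweighted bipartite graphs with $k=\sigma n$.*

**Proof.** Take $A$, $K$ and $s$ from Lemma 5, and set
$$\rho=8\cdot160^{-t},\qquad \mu=4^{-t},\qquad \delta=(1-2\sigma)\rho\mu.$$
For vectors indexed by $\{-1,1\}^t$, let $\langle u,v\rangle=2^{-t}\sum_cu(c)v(c)$, and let $g(c)=c_1$. Then $\langle g,e\rangle=0$ and $\langle s,g\rangle=\rho$. Also $\langle s,e\rangle=\langle Ke,e\rangle=0$.

*The graph.* For each string $c$, take vertex sets $L_c$ and $R_c$ with
$$|L_c|=N(1+s(c))(1-\delta c_1),\qquad |R_c|=N(1-s(c))(1-\delta c_1).$$
Between $L_c$ and $R_{c'}$, place a biregular bipartite graph with $N\Delta\,(A+K)(c,c')$ edges. All these numbers are positive by property 2. The required degrees do not depend on $N$, so we first choose the integer $\Delta$ to make them integers. We then choose $N$ large and sufficiently divisible, and simple biregular graphs with these parameters exist.

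The graph has $2^tN\Delta$ edges and $n_0=2^{t+1}N$ vertices. Let
$$k=\sum_c|L_c|=2^tN(1-\delta\rho).$$
The union of the sets $L_c$ covers all edges with $k$ vertices. Since $k/n_0=(1-\delta\rho)/2\ge\sigma$, we can add isolated vertices to make $k=\sigma n$.

*The colors.* Let $V_c=L_c\cup R_c$, and let $C$ be as in property 3. The number of neighbors that a vertex of $V_c$ has in $\bigcup_{c'\in C}V_{c'}$ is
$$\frac{\Delta\,\big(A(c,C)\pm K(c,C)\big)}{(1\pm s(c))(1-\delta c_1)}=\frac{\Delta\,A(c,C)}{1-\delta c_1},$$
where the upper signs apply to $L_c$ and the lower signs to $R_c$. This number is the same on both sides, and depends only on the first $l+1$ bits of $c$. By induction on $l\le t$, the color $\chi_l$ of a vertex of $V_c$ depends only on the first $l$ bits of $c$. In particular, $\chi_t$ is constant on $V_c$.

*The value.* Apply Lemma 2, with the isolated vertices as one more part. Note that $|V_c|=2N(1-\delta c_1)\ge N$. The expected fraction of uncovered edges is therefore at least
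$$\langle y,(A+K)y\rangle-\frac1N=\langle y,Ay\rangle-\frac1N.$$
At least $n_0-k$ vertices of $\bigcup_cV_c$ are not selected, which means that $2\langle y,e-\delta g\rangle\ge1+\delta\rho$. Writing $y=\frac12e+z$, we get
$$\langle z,e\rangle\ge\frac{\delta\rho}2+\delta\langle z,g\rangle.$$
By property 1 and the Cauchy–Schwarz inequality, $\langle z,Az\rangle\ge\mu\langle z,g\rangle^2$. Hence
$$\begin{aligned}
\langle y,Ay\rangle&=\frac14+\langle z,e\rangle+\langle z,Az\rangle\\
&\ge\frac14+\frac{\delta\rho}2+\delta\langle z,g\rangle+\mu\langle z,g\rangle^2\\
&\ge\frac14+\frac{\delta\rho}2-\frac{\delta^2}{4\mu}\ \ge\ \frac14+\frac{\delta\rho}4,
\end{aligned}$$
where the last step uses $\delta\le\rho\mu$. Finally,
$$\frac{\delta\rho}4=16(1-2\sigma)\,102400^{-t}>(1-2\sigma)\,2^{-17t}.$$
For $N$ large, some relabeling of the graph therefore forces a ratio below the stated bound. ∎

Theorems 1 and 5 together prove (1). For each fixed rational $\sigma\in(0,\frac12)$, the least depth at which MVC can be approximated within $3/4-\epsilon$ is thus $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.
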